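# Pooling Privacy Keys in Hotplug Caching Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hotplug coded caching, a server with $N$ files fills $K$ caches and later serves an arbitrary set of $A$ active users, each of whom requests a linear combination of the files. Privacy keys hide these requests from colluding active users, even if they know the library. In known privacy key schemes the keys are drawn independently. At the Maddah-Ali–Niesen load $R_t=(A-t)/(t+1)$, each key occupies $1-t/A$ files even when the active set is known in advance. This paper asks how small the keys can be if they may be correlated. For all $K$, $N$ and $1\le t\le A-1$, we construct a linear scheme with load at most $R_t$ and memory at most $Nt/A+R_t/A$, so the keys shrink by a factor $t+1$. The scheme uses one secret change of basis for all caches, and its subpacketization is exponential in $N$. We also prove that, for fixed $A$, every linear private scheme with load at most $R_t$ needs memory $Nt/A+R_t/A-O(N^{-1/3})$. This holds even with single-file demands and no offline users.

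## I. Introduction

The coded caching scheme of Maddah-Ali and Niesen (MAN) [1] serves $A$ users with memory $Nt/A$ and load $R_t=(A-t)/(t+1)$. Each of its multicast messages is useful to $t+1$ users. The same performance is achievable for scalar linear function retrieval (SLFR), where users request linear combinations of files [2]. In the *hotplug* model [3], the $A$ users are a subset of $K$ users that is unknown during placement. Without privacy, Tuninetti [4] recently carried the classical tradeoff over to this model using Reed–Muller codes.

Demand privacy was formalized in [5]. For single-file demands and users who neither collude nor know the library, exact tradeoffs are known for two users [6] and for large caches [7]. We use the stronger notion of Yan and Tuninetti [8], in which users may collude and may know all the files. Under this notion, the virtual user scheme of [5] needs extra memory linear in $N$ to reach load $R_t$. The *privacy key* scheme of [8] needs only $1-t/A$ extra files. To our knowledge, no smaller overhead has been published for large libraries.

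Ma and Tuninetti [9], [10] brought privacy keys to the hotplug model. Their benchmark is the *foresight* tradeoff, which the scheme of [8] would achieve if the active set were known in advance. They attain it for $t=1$ and $t=A-1$. They give each user independent local randomness, so a multicast message is masked by $t+1$ keys, one for each recipient. A common mask is not an obvious improvement: every recipient would have to store it, and any recipient could remove it.

**This paper asks whether users can pool their privacy keys, so that a message is paid for once rather than once per recipient.** We show that they can when the placement randomness may be correlated across caches. The keys of the active users then have total size at most that of the broadcast. We also show that, at the loads $R_t$ and as $N\to\infty$, no linear scheme has a smaller overhead. Both results appear to be new even without offline users.

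Several ingredients are borrowed. Our underlying non-private placement is a Reed–Muller code, in the spirit of [4]. Secret invertible precoding appears in [11] and [7], and [7] also masks one layer of packets with another. The converse uses Harder–Narasimhan filtrations of families of subspaces, as in [13].

Section II gives the model and Section III the results. Section IV constructs the scheme, Section V gives examples, and Section VI concludes. The converse proofs are in the Appendices.

## II. Problem Formulation and Known Results

### A. Notation Convention

We write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$. The number of active users, called $K'$ in [9], is $A$, with $2\le A\le K$. Throughout,

$$t\in[A-1],\qquad r=A-t,\qquad R_t=\frac{r}{t+1}.$$

Constants in $O(\cdot)$ depend only on $A$.

### B. Problem Formulation

The files $F=(F_1,\dots,F_N)$ are independent and uniform on $\mathbb F_q^B$. The server draws a discrete random variable $\tau$, independent of the files and demands. The cache $Z_k$ of user $k\in[K]$ is a function of $(F,\tau)$ and has at most $MB$ symbols.

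A set $\mathcal I$ of $A$ users then becomes active. User $k\in\mathcal I$ requests $\sum_n d_{k,n}F_n$. The vectors $d_k$ are independent, with full support on $\mathbb F_q^N$, or on the unit vectors in the case of *single-file demands*. The server broadcasts a function $X$ of $(F,\tau,\mathcal I,d_{\mathcal I})$ with at most $RB$ symbols. For every $\mathcal I$ we require

$$H\Big(\sum_n d_{k,n}F_n\,\Big|\,X,d_k,Z_k\Big)=0,\qquad k\in\mathcal I, \tag{1}$$

$$I(d_{\mathcal I\setminus\mathcal B};X,d_{\mathcal B},Z_{\mathcal B}\mid F)=0,\qquad \emptyset\ne\mathcal B\subseteq\mathcal I. \tag{2}$$

A pair $(M,R)$ is achievable if it can be approached as $B\to\infty$.

Conditions (1) and (2) are those of [9]. We depart from [9] in one respect: $\tau$ need not consist of independent parts, one for each cache. For $K=A$, our model is exactly that of [8].

A scheme is *linear*, with subpacketization $L$, if it has the following form.

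- The library is a matrix $\mathbf F$ over a finite extension of $\mathbb F_q$, with $L$ rows per file and at least $NL$ columns.
- $Z_k$ consists of $\mathbf C_k\mathbf F$ and a header. The matrix $\mathbf C_k$ and the header depend only on $\tau$, and $\operatorname{rank}\mathbf C_k\le ML$.
- $X$ consists of $\Phi\mathbf F$ and a header. The matrix $\Phi$ and the header depend only on $(\tau,\mathcal I,d_{\mathcal I})$, and $\operatorname{rank}\Phi\le RL$.

Arbitrary coding across files is allowed, and $L$ is unrestricted.

### C. The Foresight Tradeoff

In [8], a user stores its MAN content and one random combination of the files, restricted to the subfiles it does not cache. For $A$ users and $N\ge r$, this gives

$$(M_t^{\rm(FS)},R_t^{\rm(FS)})=\Big(\frac{Nt}{A}+\frac{(t+1)R_t}{A},\ R_t\Big), \tag{3}$$

where $(t+1)R_t/A=1-t/A$. These are the foresight points of [9].

## III. Main Results

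**Theorem 1 (Pooled keys).** *In the model of Section II-B with SLFR demands, for all $K$, $N$, $q$ and $t\in[A-1]$, a linear scheme achieves*

$$R=R_t\Big(1-\Big(\frac{r}{A+1}\Big)^{N}\Big),\qquad M=\frac{Nt}{A}+\frac{R}{A}. \tag{4}$$

*Its subpacketization is $\binom At(t+1)(A+1)^N$, over any extension of $\mathbb F_q$ with more than $K$ elements.*

**Theorem 2 (Converse for linear schemes).** *Every linear scheme satisfying (1) and (2) with load at most $R_t$ has*

$$M\ge \frac{Nt}{A}+\frac{R_t}{A}-O(N^{-1/3}). \tag{5}$$

*This holds for every $K\ge A$, every field and every subpacketization, even with single-file demands.*

*Remark 1.* Let $M_{\rm lin}(R)$ be the infimum of the memory of linear private schemes with load at most $R$. For fixed $A$ and $t$, Theorems 1 and 2 give

$$\lim_{N\to\infty}\Big(M_{\rm lin}(R_t)-\frac{Nt}{A}\Big)=\frac{R_t}{A}. \tag{6}$$

The limit is the same with or without offline users, and for SLFR or single-file demands. It is $t+1$ times smaller than the overhead in (3).

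The next theorem allows nonlinear keys and delivery, but assumes that the rest of the cache is MAN content. Entropies are measured in $q$-ary symbols.

**Theorem 3 (Converse for arbitrary keys).** *Let $N\ge A$. Suppose that for some active set there is a function $\pi$ of $\tau$, with $H(\pi)=o(B)$, such that:*

- *given $\pi$, each file is mapped bijectively to equal-length subfiles indexed by the $t$-subsets of the active set;*
- *$Z_k$ is a function of $\pi$, of the subfiles whose index contains $k$, and of a key $S_k=S_k(F,\tau)$ with $H(S_k)\le cB$.*

*If (1) and (2) hold for single-file demands with load at most $R_t$ as $B\to\infty$, then*

$$c\ge \frac{R_t}{A}\cdot\frac{N-rA}{N+1}.$$

*Remark 2.* As in [9], condition (2) concerns coalitions of active users. We do not claim that the scheme of Theorem 1 stays private if offline users hand their caches to the coalition.

## IV. Proof of Theorem 1

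The server will always broadcast the same linear function $Y$ of the library, which we call the *pad*. Only the basis in which it reads the files depends on the demands. We describe a cache by its null space, that is, by the libraries on which its content vanishes.

### A. Polynomial Spaces

Group the file symbols into elements of an extension $\mathbb F$ of $\mathbb F_q$ with $|\mathbb F|>K$. Fix distinct nonzero $\alpha_1,\dots,\alpha_K\in\mathbb F$.

Let $P_{a,b}$ be the space of symmetric polynomials in $a$ variables with degree at most $b$ in each variable. Its dimension is $\binom{a+b}{a}$, and it is zero for $b<0$. Write $h_k=\prod_i(x_i-\alpha_k)$, the product being over the variables in use, and $h_{\mathcal T}=\prod_{k\in\mathcal T}h_k$. We need two standard facts (cf. [12]).

**(P1)** Setting one variable equal to $\alpha_k$ maps $P_{a,b}$ onto $P_{a-1,b}$, with kernel $h_kP_{a,b-1}$. The kernel follows from symmetry, and surjectivity from counting dimensions.

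**(P2)** If $|\mathcal I|=a+b$, the polynomials $h_{\mathcal T}$ with $\mathcal T\subseteq\mathcal I$ and $|\mathcal T|=b$ form a basis of $P_{a,b}$. Indeed, $h_{\mathcal T}$ is nonzero at $(\alpha_k)_{k\in\mathcal I\setminus\mathcal T'}$ exactly when $\mathcal T=\mathcal T'$.

Let $x=(x_1,\dots,x_t)$ and $x'=(x_1,\dots,x_{t-1})$. Let $\mathcal S$ be the space of polynomials of degree less than $r$ in a further variable $s$. Put

$$\mathcal U=P_{t,1},\qquad \mathcal Q=P_{t,r}\otimes\mathcal S .$$

Let $\mathcal H_k\subseteq\mathcal Q$ consist of the polynomials divisible by $h_k(x)$. Let $\mathcal L_k\subseteq\mathcal H_k$ consist of those divisible by $h_k(x)(s-\alpha_k)$.

By (P2) and Lagrange interpolation, each active set $\mathcal I$ gives a basis of $\mathcal Q$:

$$h_{\mathcal T}(x)\prod_{l\in\mathcal T\setminus\{j\}}(s-\alpha_l),\qquad j\in\mathcal T\subseteq\mathcal I,\quad|\mathcal T|=r. \tag{7}$$

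For $k\in\mathcal I$, the elements with $k\in\mathcal T$ span $\mathcal H_k$, and those with $k\in\mathcal T\setminus\{j\}$ span $\mathcal L_k$. Hence $\mathcal H_k$ and $\mathcal L_k$ have relative dimensions $r/A$ and $(r-1)/A$.

Next, multiplication gives an isomorphism

$$P_{t+1,r-1}\otimes\mathcal U\to\mathcal Q,\qquad p\otimes u\mapsto p(x,s)u(x). \tag{8}$$

Both sides have dimension $r\binom At$, so it suffices to prove injectivity. The elementary symmetric polynomials $e_0(x),\dots,e_t(x)$ form a basis of $\mathcal U$, and

$$e_i(x)=\sum_{j\le i}(-s)^je_{i-j}(x,s).$$

A relation $\sum_ip_ie_i(x)=0$ therefore reads $\sum_{j\le t}c_js^j=0$, where $c_j=(-1)^j\sum_{i\ge j}p_ie_{i-j}(x,s)$ is symmetric in $(x,s)$. By symmetry, $\sum_jc_jy^j$ has the $t+1$ roots $x_1,\dots,x_t,s$. So all $c_j$ vanish, and by triangularity so do all $p_i$.

The map (8) sends $h_kP_{t+1,r-2}\otimes\mathcal U$ into $\mathcal L_k$, and onto it by dimension. By (P1), it induces an isomorphism

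$$\Theta_k:P_{t,r-1}\otimes\mathcal U\to\mathcal Q/\mathcal L_k,\qquad \Theta_k(\varphi\otimes u)=p(x,s)u(x),$$

where $p\in P_{t+1,r-1}$ is any polynomial with $p(x,\alpha_k)=\varphi(x)$.

Finally, we define two families of commuting invertible maps. Identify $\mathcal S$ with $\mathbb F[s]/(s^r)$, and let $\gamma_k$ be multiplication by $(s-\alpha_k)^{-1}$.

Every $u\in\mathcal U$ equals $\xi\big(\prod_{i\le t}(y-x_i)\big)$ for a unique linear functional $\xi$ on $\mathbb F[y]/(y^{t+1})$. Put

$$\beta_ku=\xi\Big((y-\alpha_k)^{-1}\prod_{i\le t}(y-x_i)\Big),\qquad u^\flat=\xi\Big(\prod_{i<t}(y-x_i)\Big).$$

Then

$$\gamma_k\big((s-\alpha_k)v\big)=v\quad\text{if }\deg v<r-1,\qquad(\beta_ku)(x',\alpha_k)=u^\flat(x'). \tag{9}$$

Note that $u^\flat$ does not depend on $k$.

### B. Layers

For $0\le i\le N+1$, define the layer

$$G_i=P_{t,r}\otimes\mathcal S^{\otimes i}\otimes\mathcal U^{\otimes(N+1-i)}.$$

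We call the last $N+1$ factors *slots*. Slots $1,\dots,i$ hold $\mathcal S$, and the others hold $\mathcal U$.

In every layer, $\mathcal H_k$ denotes the multiples of $h_k(x)$. For $i\ge1$, the first factor and slot $i$ form a copy of $\mathcal Q$, which defines $\mathcal L_k\subseteq G_i$. In $G_0$ we set $\mathcal L_k=0$. Given $\mathcal I$, (P2) and (7) provide a basis of each layer in which all $\mathcal H_k$ and $\mathcal L_k$, $k\in\mathcal I$, are coordinate subspaces.

For $i\le N$, define $D_k:\mathcal H_k\cap G_i\to G_{i+1}/\mathcal L_k$ in three steps:

1. divide by $h_k(x)$;
2. apply $\gamma_k$ to every $\mathcal S$ slot and $\beta_k$ to every $\mathcal U$ slot;
3. apply $\Theta_k$ to the first factor and slot $i+1$.

Each step is bijective, so $D_k$ is an isomorphism. The next lemma says that these maps anticommute in a suitable sense.

**Lemma 1.** *Let $j\ne k$, $i\le N$ and $f\in\mathcal H_j\cap\mathcal H_k\cap G_i$.*

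*(a) The class $D_kf$ has a representative in $\mathcal L_j$.*

*(b) Suppose that $i\le N-1$, that $f_k\in\mathcal L_j$ represents $D_kf$, and that $f_j\in\mathcal L_k$ represents $D_jf$. Then*

$$D_jf_k+D_kf_j\equiv0\pmod{\mathcal L_j+\mathcal L_k}.$$

*Proof.* If $r=1$, then $f=0$ and $\mathcal L_j=\mathcal L_k=0$, so assume $r\ge2$. By linearity, take $f$ to be a pure tensor with first factor $h_jh_k\varphi$, where $\varphi\in P_{t,r-2}$, and with $u$ in slot $i+1$.

Choose $\hat\varphi\in P_{t+1,r-2}$ with $\hat\varphi(x,\alpha_k)=\varphi(x)$. Omitting the other slots, $D_kf$ is represented by

$$f_k=\frac{h_j(x)(s-\alpha_j)\,\hat\varphi(x,s)}{\alpha_k-\alpha_j}\,(\beta_ku)(x)\in\mathcal L_j. \tag{10}$$

This proves (a).

Two choices of $f_k$ differ by an element of $\mathcal L_j\cap\mathcal L_k$. By (a), $D_j$ maps such an element to zero modulo $\mathcal L_j+\mathcal L_k$. We may therefore use (10) in (b).

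By (9), the first two steps of $D_j$ turn (10) into

$$\chi(x;s)=\frac{\hat\varphi(x,s)(\beta_ku)(x)}{\alpha_k-\alpha_j}.$$

Every omitted slot has now received $\gamma_j\gamma_k$ or $\beta_j\beta_k$, and these are symmetric in $j$ and $k$.

The third step extends $\chi$ to a polynomial $p$ that is symmetric in $t+1$ variables, with $s$ as a parameter. It then multiplies $p$ by the content of slot $i+2$. By (P1) applied twice, an element of $P_{t+1,r-1}$ that vanishes at $(x',\alpha_k,\alpha_j)$ lies in $h_jP_{t+1,r-2}+h_kP_{t+1,r-2}$. So, modulo $\mathcal L_j+\mathcal L_k$, the result depends on $p$ only through

$$p(x',\alpha_k,\alpha_j;s)=\chi(x',\alpha_k;s)=\frac{\varphi(x',s)\,u^\flat(x')}{\alpha_k-\alpha_j}.$$

This dependence is linear, and it is the same for both orders of $j$ and $k$. Exchanging $j$ and $k$ changes the sign of the last expression, which proves (b). ∎

### C. File Partition

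Let $\Lambda=\bigoplus_i\Lambda^i$ be the exterior algebra on $z_1,\dots,z_N$, and let $\iota_n$ be contraction with the dual of $z_n$. For a demand $d$, let $\zeta(d)$ be left multiplication by $\sum_nd_nz_n$. The operators $\zeta(d)$ anticommute and square to zero, and

$$\iota_n\zeta(d)+\zeta(d)\iota_n=d_n. \tag{11}$$

Define

$$\mathcal F=\bigoplus_{i=0}^{N}\Lambda^i\otimes G_i,\qquad \mathcal E=\bigoplus_{i=0}^{N-1}\Lambda^i\otimes G_{i+1}.$$

We keep the symbols $\mathcal H_k$ and $\mathcal L_k$ after summing over layers and tensoring with $\Lambda$. Since $\dim\mathcal S=r$ and $\dim\mathcal U=t+1$, the binomial theorem gives

$$L:=\dim\mathcal F=\binom At(t+1)(A+1)^N,\qquad\dim\mathcal E=RL,$$

with $R$ as in (4).

Each file is cut into blocks in $\mathcal F$, and the same maps are applied to all blocks. The pad is

$$Y:\mathcal F^N\to\mathcal E,\qquad Y(f_1,\dots,f_N)=\sum_n\iota_nf_n.$$

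### D. Cache Placement

Put

$$\mathcal K_k=\{f\in\mathcal F^N:\ f_n\in\mathcal H_k\text{ for all }n,\ \ Y(f)\in\mathcal L_k\}.$$

The conditions $f_n\in\mathcal H_k$ have total codimension $NLt/A$. They correspond to the MAN content. Given these conditions, $Y(f)$ lies in $\mathcal E\cap\mathcal H_k$. The last condition, which corresponds to the key, therefore adds at most

$$\Big(\frac rA-\frac{r-1}A\Big)\dim\mathcal E=\frac{RL}{A}.$$

The server draws $\tau=\Gamma$ uniformly from $GL(\mathcal F)$. Elements of $GL(\mathcal F)$ act on a library file by file. Let $\mathbf C_k$ be the unique reduced row echelon matrix of full row rank with null space $\Gamma^{-1}\mathcal K_k$. User $k$ stores

$$Z_k=(\mathbf C_k,\ \mathbf C_k\mathbf F).$$

The header $\mathbf C_k$ does not grow with $B$, so the memory is at most that in (4).

### E. Delivery Phase

For each user, fix a linear map $\tilde D_k$ that lifts $D_k$ from $G_{i+1}/\mathcal L_k$ to $G_{i+1}$. It acts as the identity on the factor $\Lambda$. For a demand $d$, put

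$$\mathcal K_k(d)=\Big\{\big(f_n+\zeta(d)\tilde D_kf_n\big)_{n\in[N]}:\ f\in\mathcal K_k\Big\}.$$

**Lemma 2.** *If $w\in\mathcal K_k(d)$ and $Y(w)=0$, then $\sum_nd_nw_n=0$.*

*Proof.* Write $\zeta=\zeta(d)$ and $w_n=f_n+\zeta\tilde D_kf_n$ with $f\in\mathcal K_k$. Put $\kappa=Y(f)\in\mathcal L_k$ and $f_d=\sum_nd_nf_n$. By (11),

$$0=Y(w)=\kappa+\tilde D_k(f_d-\zeta\kappa).$$

Reduce modulo $\mathcal L_k$. Since $D_k$ is injective, $f_d=\zeta\kappa$. The displayed equation now gives $\kappa=0$, and hence $f_d=0$. Thus $\sum_nd_nw_n=f_d+\zeta\tilde D_kf_d=0$. ∎

So a user whose null space is $\mathcal K_k(d)$ decodes demand $d$ from the pad. The next lemma brings all active users into this position with a single change of basis.

**Lemma 3.** *For every $\mathcal I$ and $d_{\mathcal I}$ there is $g\in GL(\mathcal F)$ such that $g\mathcal K_k=\mathcal K_k(d_k)$ for all $k\in\mathcal I$.*

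*Proof.* Write $\zeta_k=\zeta(d_k)$. For a set $J$ of users, let $\zeta_J$ be the product of the $\zeta_k$, $k\in J$, in increasing order. For $k\notin J$, put $\epsilon(k,J)=(-1)^{|\{l\in J:\,l<k\}|}$, so that $\zeta_k\zeta_J=\epsilon(k,J)\zeta_{J\cup\{k\}}$.

Let $f$ be an element of the basis of $G_i$ associated with $\mathcal I$, with first factor $h_{\mathcal T}$. Set $f_\emptyset=f$. For nonempty $J\subseteq\mathcal T$ with $i+|J|\le N$, we construct $f_J\in G_{i+|J|}$ such that, modulo $\mathcal L_k$,

$$f_J\equiv\begin{cases}\epsilon(k,J\setminus\{k\})\,D_kf_{J\setminus\{k\}},&k\in J,\\0,&k\in\mathcal T\setminus J.\end{cases} \tag{12}$$

We use induction on $|J|$. The right side is defined, because each earlier $f_{J'}$ lies in $\mathcal H_k$ for all $k\in\mathcal T\setminus J'$.

The $\mathcal L_k$ are coordinate subspaces, so (12) has a solution provided that any two of the prescribed residues agree modulo $\mathcal L_j+\mathcal L_k$. There are three cases.

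- If $j,k\notin J$, both residues are zero.
- If $k\in J$ and $j\notin J$, apply Lemma 1(a) to $f_{J\setminus\{k\}}$.
- If $j,k\in J$, apply Lemma 1(b) to $f_{J'}$, where $J'=J\setminus\{j,k\}$. The signs match because $\epsilon(j,J'\cup\{k\})\,\epsilon(k,J')=-\epsilon(k,J'\cup\{j\})\,\epsilon(j,J')$.

For $\omega\in\Lambda^i$, define

$$g(\omega\otimes f)=\sum_J\zeta_J\omega\otimes f_J,$$

and extend linearly. This is the identity plus a map that raises the layer, so $g$ is invertible.

Fix $k\in\mathcal T$, and let $v$ be the sum of the terms with $k\notin J$. By (12), $v\equiv\omega\otimes f$ modulo $\mathcal L_k$. Also by (12), the remaining terms sum to $\zeta_k\tilde D_kv+\zeta_k\ell$ for some $\ell\in\mathcal L_k$. Since $\zeta_k^2=0$,

$$g(\omega\otimes f)=(1+\zeta_k\tilde D_k)(v+\zeta_k\ell).$$

By linearity, every $w\in\mathcal F\cap\mathcal H_k$ satisfies $gw=(1+\zeta_k\tilde D_k)w'$ for some $w'\equiv w$ modulo $\mathcal L_k$. Changing the files by elements of $\mathcal L_k$ preserves membership in $\mathcal K_k$. Hence $g\mathcal K_k\subseteq\mathcal K_k(d_k)$. Equality follows because $\dim\mathcal K_k(d_k)\le\dim\mathcal K_k$. ∎

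The server chooses $g$ as a function of $(\mathcal I,d_{\mathcal I})$ alone, sets $\Gamma'=g\Gamma$, and sends

$$X=\big(\Gamma',\ Y(\Gamma'\mathbf F)\big).$$

The load tends to $R$ as $B\to\infty$. By Lemma 3,

$$\ker\mathbf C_k=\Gamma'^{-1}\mathcal K_k(d_k),\qquad k\in\mathcal I. \tag{13}$$

By (13) and Lemma 2, two libraries that produce the same $(Z_k,X)$ agree on the combination requested by user $k$. This proves (1).

### F. Proof of Privacy

For every $(\mathcal I,d_{\mathcal I})$, the matrix $\Gamma'$ is uniform on $GL(\mathcal F)$ and independent of $F$. The signal $X$ is a function of $(\Gamma',F)$. By (13), each active cache $Z_k$, including its header, is a function of $(\Gamma',d_k,F)$. Therefore

$$I(d_{\mathcal I\setminus\mathcal B};X,d_{\mathcal B},Z_{\mathcal B}\mid F)\le I(d_{\mathcal I\setminus\mathcal B};\Gamma',d_{\mathcal B}\mid F)=0.$$

This proves (2) and Theorem 1. ∎

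These functions do not depend on $\mathcal I$. A coalition of active users therefore also learns nothing about which other users are active.

## V. Examples

The table compares (4) with the foresight points for two systems considered in [9]. The new point in the last row is rounded up.

| $(K,A,N)$ | $t$ | Foresight $(M,R)$ | Theorem 1 $(M,R)$ |
|---|---|---|---|
| $(6,3,3)$ | 1 | $(5/3,\ 1)$ | $(31/24,\ 7/8)$ |
| $(6,3,3)$ | 2 | $(7/3,\ 1/3)$ | $(135/64,\ 21/64)$ |
| $(30,25,20)$ | 12 | $(10.12,\ 1)$ | $(9.64,\ 1)$ |

In the last row the MAN content is $9.6$ files, and the key shrinks from $0.52$ to $0.04$ files. The cost is subpacketization, which in the first row is $384$ instead of $3$.

For $N=2$ and $t=1$, Theorem 1 gives $(11/9,4/9)$ when $A=2$ and $(11/12,3/4)$ when $A=3$. Every private scheme for two files and at least two users satisfies $3M+3R\ge5$ [6]. Both points meet this bound with equality.

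## VI. Conclusion

With correlated placement randomness, the active users of a hotplug system can divide the cost of a single pad among themselves. At the loads $R_t$, this reduces the keys by a factor $t+1$. The resulting overhead $R_t/A$ is optimal among linear schemes as the library grows.

We do not know whether (6) holds for every $t$ under the independent local randomness of [9], or when offline users collude. It also remains open whether the subpacketization can be made polynomial in $N$, and whether (5) holds for all nonlinear schemes.

## Appendix A. Proof of Theorem 2

Fix the active set $[A]$, and let $d_k$ now denote the index of the file requested by user $k$. Apply (2) with $\mathcal B=\{1\}$ and with $\mathcal B=\{2\}$. This shows that the law of $X$ given $F$ does not depend on $d$. Taking $\mathbf F$ of full row rank, we conclude that

$$\text{the law of the delivery matrix }\Phi_d\text{ does not depend on }d. \tag{14}$$

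This is our only use of privacy. Below, all dimensions and ranks are divided by $L$.

### A. A bound without privacy

Consider $n\ge A$ files, and let $W_{\mathcal N}$ be the space of libraries supported on $\mathcal N\subseteq[n]$. A *system* consists of subspaces $\mathcal K_1,\dots,\mathcal K_A\subseteq W_{[n]}$ and, for each tuple $d$ of distinct files, a linear map $\Phi_d$ such that

$$\mathcal K_k\cap\ker\Phi_d\subseteq W_{[n]\setminus\{d_k\}},\qquad k\in[A]. \tag{15}$$

By (1), each value of $\tau$ gives a system with $\mathcal K_k=\ker\mathbf C_k$. We obtain another system by shrinking the $\mathcal K_k$ or by restricting to a subset of the files. When a system is random, all means below include its randomness.

Define

$$\deg V=\sum_k\dim(V\cap\mathcal K_k).$$

This function is supermodular: $\deg(V+V')+\deg(V\cap V')\ge\deg V+\deg V'$. We repeatedly use the following fact, obtained by averaging the supermodular inequality.

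**(C)** The means of a supermodular set function over sets of size $j$ form a convex sequence in $j$.

Let $\delta(j)$ be the mean of $\deg W_{\mathcal N}$ over $|\mathcal N|=j$, and put $\Delta=\delta(n)-\delta(n-1)$.

For $\lambda\ge0$, put

$$\eta_\lambda(\mathcal N)=\max_{V\subseteq W_{\mathcal N}}(\deg V-\lambda\dim V).$$

Supermodularity of $\deg$ has three consequences: $\eta_\lambda$ is supermodular, there is a largest maximizer $V_\lambda=V_\lambda(\mathcal N)$, and $V_\lambda$ decreases as $\lambda$ grows. Moreover, $V_0=W_{\mathcal N}$ and $V_\lambda=0$ for $\lambda>A$. For $\lambda>0$, the space $V_\lambda$ is spanned by its intersections with the $\mathcal K_k$.

Suppose that $\dim V_\lambda$ drops by $a_i$ at $\lambda_i\in[0,A]$. The subspaces on both sides of a drop are maximizers at $\lambda_i$. Hence

$$\sum_ia_i=|\mathcal N|,\qquad\deg V_\lambda=\sum_{\lambda_i\ge\lambda}a_i\lambda_i,\qquad\eta_\lambda(\mathcal N)=\sum_ia_i(\lambda_i-\lambda)^+. \tag{16}$$

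Define a measure $\nu$ on $[0,A]$ and a convex increasing function $\psi$ by

$$\nu[0,\lambda]=\frac1{A+1-\lambda},\qquad\psi(\lambda)=\frac{\lambda}{A+1-\lambda}.$$

The measure has an atom of mass $1/(A+1)$ at $0$. We have $\psi(r)=R_t$ and $\int\deg V_\lambda\,d\nu=\sum_ia_i\psi(\lambda_i)$.

**Lemma 4.** *Let $n_1=n-A+1$ and $\sigma=\delta(n_1)/n_1$. Let $b_\lambda$ be the mean of*

$$\deg V_\lambda(\mathcal N)-\deg\big(V_\lambda(\mathcal N)\cap W_{\mathcal N\setminus\{x\}}\big)$$

*over $|\mathcal N|=n_1$ and $x\in\mathcal N$. Then the mean rank $\bar\rho$ of $\Phi_d$ satisfies*

$$\bar\rho\ge\int b_\lambda\,d\nu\qquad\text{and}\qquad\bar\rho\ge\psi(\sigma)+\frac{\Delta-\sigma}{A+1}\ge\psi(\sigma).$$

*Proof.* Fix $d$ and write $\Phi=\Phi_d$. Put

$$\mathcal N_k=[n]\setminus\{d_j:j\ne k\},\qquad E_\lambda=\sum_k\Phi V_\lambda(\mathcal N_k),\qquad\ell_k=\Phi\big(\mathcal K_k\cap W_{[n]\setminus\{d_k\}}\big).$$

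Thus $E_0$ is the image of $\Phi$. For $E\subseteq E_0$, let

$$w(E)=\sum_k\big[\dim E-\dim(E\cap\ell_k)\big].$$

We claim that, for $E\subseteq E_\lambda$,

$$w(E_\lambda)-w(E)\le(A+1-\lambda)(\dim E_\lambda-\dim E). \tag{17}$$

Enlarge $E$ by adding the spaces $\Phi V_\lambda(\mathcal N_k)$ one at a time. At step $k$, put $V=V_\lambda(\mathcal N_k)$ and $V'=V\cap\Phi^{-1}E$. The dimension of $E$ grows by $e=\dim V-\dim V'$.

For $j\ne k$ we have $\Phi(V\cap\mathcal K_j)\subseteq\ell_j$, because $d_j\notin\mathcal N_k$. So $\dim(E\cap\ell_j)$ grows by at least $\dim(V\cap\mathcal K_j)-\dim(V'\cap\mathcal K_j)$. These amounts sum to at least $\deg V-\deg V'-e$. Since $V$ is a maximizer, this is at least $(\lambda-1)e$. This proves (17).

Applying (17) at each drop of $E_\lambda$ gives

$$\operatorname{rank}\Phi\ge\int w(E_\lambda)\,d\nu.$$

By (15), if $f\in\mathcal K_k$ and $\Phi f\in\ell_k$, then $f$ vanishes on file $d_k$. So whenever $\Phi V\subseteq E$, the $k$th term of $w(E)$ is at least

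$$\dim(V\cap\mathcal K_k)-\dim\big(V\cap\mathcal K_k\cap W_{[n]\setminus\{d_k\}}\big).$$

For uniform $d$, each pair $(\mathcal N_k,d_k)$ is distributed as $(\mathcal N,x)$. Taking $V=V_\lambda(\mathcal N_k)$ and then $V=W_{[n]}$, we get

$$\mathbb E\,w(E_\lambda)\ge b_\lambda,\qquad\mathbb E\,w(E_0)\ge\Delta. \tag{18}$$

This proves the first bound.

For the second bound, (C) gives $b_\lambda\ge\mathbb E\deg V_\lambda/n_1$ and $\Delta\ge\sigma$. By Jensen's inequality, the integral of $\mathbb E\deg V_\lambda/n_1$ is at least $\psi(\sigma)$. At the atom $\lambda=0$ this integrand equals $\sigma$, and (18) lets us replace it by $\Delta$. ∎

### B. The price of privacy

Write $R=R_t$, and let $\delta$ and $\Delta$ refer to the original system with $N$ files. Since $\delta(N)\ge A(N-M)$, it suffices to prove

$$\delta(N)\le rN-R+O(N^{-1/3}). \tag{19}$$

We may assume that $\delta(N)\ge rN-R$ and that $N$ is large in terms of $A$.

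*Step 1: Small sublibraries have large degree.* The increments of $\delta$ are at most $A$, so $\sigma\ge r-O(1/N)$. Lemma 4 with $\bar\rho\le R=\psi(r)$ then gives $\sigma\le r$ and $0\le\Delta-\sigma\le O(1/N)$. Using (C), we obtain for all $j$

$$\Delta=r+O(1/N),\qquad\delta(j)\ge\delta(N)-(N-j)\Delta\ge rj-O(1). \tag{20}$$

*Step 2: The signal has almost full rank on a few files.* By (14), the expected rank of $\Phi_d$ on a given $W_{\mathcal M}$ does not depend on $d$. Let $\rho(j)$ be its mean over $|\mathcal M|=j$, and put $m=\lceil N^{1/3}\rceil$.

To compute $\rho(m)$, we may take the demands inside $\mathcal M$. Apply Lemma 4 to the system restricted to a random $\mathcal M$, and use (20). For all $j\ge m$,

$$R\ge\rho(j)\ge\rho(m)\ge\psi\Big(\frac{\delta(m-A+1)}{m-A+1}\Big)\ge R-O(1/m). \tag{21}$$

*Step 3: Give every user one signal.* Choose a uniform tuple $d^0$ of distinct files and put $\Phi^0=\Phi_{d^0}$. Restrict to the other $N-A$ files, and replace each $\mathcal K_k$ by $\mathcal K_k\cap\ker\Phi^0$. Let $\deg'$ be the degree in this new system. From now on, $V_\lambda$, $\eta_\lambda$, $a_i$ and $\lambda_i$ also refer to it.

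Put $n_1=N-2A+1$. Let $\mathcal N$ be a uniform $n_1$-subset of the remaining files, and put $\delta'=\mathbb E\deg'W_{\mathcal N}$.

With $\ell_k$ and $E_0$ defined for $d^0$ in the original system, the degree of $W_{\mathcal N}$ has dropped by at most

$$\sum_k\dim\ell_k=A\dim E_0-w(E_0).$$

By (18) and (20), the mean of this quantity is at most $AR-\Delta=(r-1)R+O(1/N)$. Using (20) again,

$$\delta'\ge\delta(N)-r(N-n_1)-(r-1)R-O(1/N). \tag{22}$$

*Step 4: An upper bound on $\delta'$.* Let $\mathcal M$ be a uniform $m$-subset of $\mathcal N$, and put $\theta=m/n_1$. The first bound of Lemma 4 and (C) give

$$(n_1-m)R\ge\mathbb E\int\big[\deg'V_\lambda-\deg'(V_\lambda\cap W_{\mathcal M})\big]\,d\nu. \tag{23}$$

For $\lambda>r$, (C) bounds the mean of the subtracted term by $\theta\,\mathbb E\deg'V_\lambda$. For $\lambda\le r$, we use instead

$$\deg'(V_\lambda\cap W_{\mathcal M})\le\deg'(W_{\mathcal M}\cap\ker\Phi^0)\le r\dim(W_{\mathcal M}\cap\ker\Phi^0)+\eta_r(\mathcal M).$$

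By (C), the right side has mean at most $r(m-\rho(m))+\theta\,\mathbb E\,\eta_r(\mathcal N)$.

Substitute both bounds into (23), and use (16) and $r\,\nu[0,r]=R$. This gives

$$(n_1-\rho(m))R\ge\mathbb E\sum_ia_i\big[\psi(\lambda_i)-\theta(\psi(\lambda_i)-R)^+\big]. \tag{24}$$

For $\lambda>0$ we have $V_\lambda\subseteq\ker\Phi^0$. So the weight $a_i$ at $\lambda_i=0$ is at least the rank of $\Phi^0$ on $W_{\mathcal N}$. Reduce that weight by this rank. This changes neither (24) nor the identity $\mathbb E\sum_ia_i\lambda_i=\delta'$. The mean total weight becomes $n_1-\rho(n_1)$.

On $[0,A]$, the derivative $\psi'$ is bounded and $\psi''\ge2/(A+1)^2$. Completing the square therefore gives

$$\psi(\lambda)-\theta(\psi(\lambda)-R)^+\ge R+\psi'(r)(\lambda-r)-O(\theta^2).$$

Hence (24) implies

$$\psi'(r)\big[\delta'-r(n_1-\rho(n_1))\big]\le R\big(\rho(n_1)-\rho(m)\big)+O(m^2/N).$$

By (21) and the choice of $m$,

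$$\delta'\le r(n_1-R)+O(N^{-1/3}).$$

Together with (22), this is (19). ∎

## Appendix B. Proof of Theorem 3

Divide all entropies by $B$, and average over fixed demand tuples $d$ with distinct entries. Let $U_k$ be the subfiles whose index contains $k$, and let $F_{\mathcal D}$ be the requested files.

As in Appendix A, the joint law of $(X,F)$ does not depend on $d$. Put $h=H(X)\le R_t$. The files are independent, so $I(X;F_{\mathcal D})\le Ah/N$ on average. Hence

$$H(X\mid F_{\mathcal D},\pi)\ge(1-A/N)h-o(1). \tag{25}$$

The files are also independent given $(U_k,\pi)$. So $H(F_{d_k}\mid U_k,S_k,\pi)\ge r/A-c/N$ on average. By (1),

$$H(X\mid U_k,S_k,F_{d_k},\pi)\le h-\frac rA+\frac cN.$$

Removing $S_k$ from the conditioning costs at most $c$, so

$$H(X\mid U_k,F_{\mathcal D},\pi)\le h-\frac rA+c\,\frac{N+1}{N}. \tag{26}$$

Given $(F_{\mathcal D},\pi)$, the remaining subfiles are independent, and each belongs to exactly $t$ of the $U_k$. Shearer's inequality [14], applied after also conditioning on $X$, gives

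$$\sum_kI(X;U_k\mid F_{\mathcal D},\pi)\le t\,H(X\mid F_{\mathcal D},\pi).$$

Equivalently, $\sum_kH(X\mid U_k,F_{\mathcal D},\pi)\ge r\,H(X\mid F_{\mathcal D},\pi)$.

Combine this with (25) and (26), and let $B\to\infty$. Since $h\le R_t$ and $r-tR_t=R_t$,

$$Ac\,\frac{N+1}{N}\ge r-h\Big(t+\frac{rA}{N}\Big)\ge R_t\Big(1-\frac{rA}{N}\Big).$$

Rearranging proves the theorem. ∎
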